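# TYPICAL CLARKE EPIDERIVATIVES AND THE GEOMETRY OF THE ORDERING CONE

Claude

*Autonomous unpublished manuscript*

### Abstract

Let a finite-dimensional space $Y$ be ordered by a closed pointed convex cone with nonempty interior. For a sublinear map $P:\mathbb R^n\to Y$, consider the maps satisfying $f(x+u)-f(x)\le P(u)$, with the topology of locally uniform convergence. We determine the cones for which, for every $P$, the Baire typical such map has Clarke epiderivative $P$ at every point. For $n=1$ all cones qualify. For $n=2$ they are the cones in which every face admits Schur complements, and for $n\ge3$ they are the direct sums of strictly convex cones. We also construct a four-dimensional cone and a sublinear map on the plane which is not the Clarke epiderivative, throughout a nonempty open set, of any locally Lipschitz single-valued map.

2020 *Mathematics subject classification*: primary 49J52, 49J53; secondary 52A20, 54E52.

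Keywords and phrases: Clarke epiderivative, ordering cone, Baire category, Schur complement, strictly convex cone.

## 1. Introduction

Epiderivatives describe the local behaviour of a map into an ordered space by one single-valued map. Jahn and Rauh [8] defined the contingent epiderivative. Lalitha, Dutta and Govil [9] replaced the contingent cone by the Clarke tangent cone, observed that the resulting Clarke epiderivative is sublinear whenever it exists, and used it to prove a Fritz John rule without convexity. Their observation suggests a converse question. Given a sublinear map $P$, is there a map whose Clarke epiderivative exists and equals $P$ at every point, and is this the usual behaviour of maps whose increments are dominated by $P$?

For real functions both answers are affirmative, by the work of Borwein and Wang [4] and Borwein, Moors and Wang [3]; see Daniilidis and Flores [6] for later developments. For vector-valued maps, Bartl and Fabian [2] showed that the Clarke Jacobian can be prescribed at one point. A theorem of Dymond and Maleva [7] implies that, in finite dimensions, the typical nonexpansive map has the whole operator unit ball as its Clarke Jacobian everywhere. Clarke derivatives defined through an order were studied by Papageorgiou [11] and Reiland [12] for maps into vector lattices.

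These results do not settle the question for a general cone. The suprema which define the epiderivative need not exist. Moreover, unlike a norm ball, the set of linear maps dominated by $P$ may have empty interior. The admissible maps then satisfy linear differential equations, and it may be impossible to alter them inside a small ball alone.

For finite-dimensional ranges we determine exactly when the typical statement holds for every $P$. The answer depends on both the cone and the number $n$ of variables. For example, it holds for all $n$ for products of second-order cones. It holds exactly for $n\le2$ for the cones of positive semidefinite matrices of order at least three. For polyhedral cones which are not simplicial it holds only for $n=1$.

Section 2 contains definitions and basic lemmas. In Section 3 we derive necessary conditions on the cone from a property of Hahn–Banach type. In Section 4 we prove that they are sufficient and obtain the main result, Theorem 4.3. A final example shows that a sublinear map need not have even one single-valued locally Lipschitz realization, although a set-valued realization always exists.

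## 2. Preliminaries

Throughout, $X=\mathbb R^n$ with $n\ge1$, $Y$ is a nonzero finite-dimensional normed space, and $C\subseteq Y$ is a closed pointed convex cone with nonempty interior. We write $y\le z$ if $z-y\in C$. Order intervals are compact, and the norm on $[y_1,y_2]$ is at most a fixed multiple of $\max\{\|y_1\|,\|y_2\|\}$. An *extreme functional* is a generator of an extreme ray of the dual cone $C^*$. Each member of $C^*$ is a finite sum of extreme functionals.

A *face* of $C$ is a convex subcone $\Phi$ such that $0\le y\le z\in\Phi$ implies $y\in\Phi$. It satisfies $\Phi=C\cap\operatorname{span}\Phi$. Each point of $C$ lies in the relative interior of exactly one face.

The Clarke tangent cone $T_c(E,z)$ consists of the vectors $h$ such that, whenever $z_k\to z$ in $E$ and $t_k\downarrow0$, there are $h_k\to h$ with $z_k+t_kh_k\in E$. For $F:X\to2^Y$ let $\operatorname{epi}F=\{(x,y):y\in F(x)+C\}$. Following [9], the *Clarke epiderivative* $D_cF(x,y)$ is the map from $X$ to $Y$, if there is one, whose epigraph is $T_c(\operatorname{epi}F,(x,y))$. For single-valued $f$ we write $D_cf(x)$. An equation $D_cf(x)=P$ includes the assertion that $D_cf(x)$ exists.

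Let $P:X\to Y$ be *sublinear*, that is, positively homogeneous and subadditive. Then $P$ is Lipschitz. Put
$$\mathcal L(P)=\{f:X\to Y:\ f(x+u)-f(x)\le P(u)\ \ \forall x,u\in X\},$$
and let $K(P)$ be the compact convex set of linear maps $A\le P$. With locally uniform convergence, $\mathcal L(P)$ is completely metrizable, and its members have a common Lipschitz constant.

By mollification, a locally Lipschitz $f$ belongs to $\mathcal L(P)$ if and only if $f'(x)\in K(P)$ almost everywhere. In that case $f'(x)\in K(P)$ wherever $f'(x)$ exists. Since $P\in\mathcal L(P)$ and $P'(x)x=P(x)$ at points of differentiability, a passage to the limit shows that
$$\text{for each } u\in X \text{ there is } A\in K(P) \text{ with } Au=P(u).\tag{1}$$

LEMMA 2.1. *A point $p$ is the least upper bound of a nonempty compact set $M\subseteq Y$ if and only if $\varphi(p)=\max\varphi(M)$ for every extreme functional $\varphi$.*

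PROOF. Sufficiency holds because the extreme functionals determine the order. Conversely, let $p$ be the least upper bound and let $B$ be a compact base of $C^*$. Suppose that equality fails at an extreme point $\varphi_0$ of $B$. Then $\varphi(p)-\max\varphi(M)>\delta>0$ on an open neighbourhood $U$ of $\varphi_0$ in $B$.

The compact set $\operatorname{conv}(B\setminus U)$ does not contain $\varphi_0$. Hence there is $w\in Y$ with $\varphi_0(w)>0$ and $\varphi(w)\le0$ on $B\setminus U$. After scaling, $\varphi(w)\le\delta$ on $B$. Then $p-w$ is an upper bound of $M$ which does not dominate $p$, a contradiction. □

We write $g^\circ(x;u)$ for the Clarke directional derivative [5] of a real function $g$.

LEMMA 2.2. *Let $f$ be Lipschitz near $x$. Then $D_cf(x)=P$ if and only if $(\varphi f)^\circ(x;u)=\varphi P(u)$ for all $u\in X$ and all extreme functionals $\varphi$.*

PROOF. Let $M(x,u)$ be the compact set of cluster points of $(f(x'+tu)-f(x'))/t$ as $x'\to x$ and $t\downarrow0$. If $(u,v)\in T_c(\operatorname{epi}f,(x,f(x)))$, then testing the definition along the graph shows that $v$ is an upper bound of $M(x,u)$.

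Conversely, let $v$ be such an upper bound, let $(x_k,y_k)\to(x,f(x))$ in $\operatorname{epi}f$, and let $t_k\downarrow0$. For the corresponding quotients $q_k$ there are $m_k\in M(x,u)$ with $q_k-m_k\to0$. Then $(x_k,y_k)+t_k(u,v+q_k-m_k)\in\operatorname{epi}f$, so $(u,v)$ is a Clarke tangent.

Thus $D_cf(x)=P$ means that $P(u)$ is the least upper bound of $M(x,u)$ for every $u$. As $(\varphi f)^\circ(x;u)=\max\varphi(M(x,u))$, Lemma 2.1 applies. □

In particular, a locally Lipschitz map with $D_cf(x)=P$ for all $x$ belongs to $\mathcal L(P)$.

DEFINITION 2.1. The cone $C$ is *strictly convex* if each nonzero proper face is a ray; half-lines are included. It is the *direct sum* of cones $C_i$ if $C=\sum C_i$ and $Y=\bigoplus\operatorname{span}C_i$. A direct sum of half-lines is *simplicial*.

DEFINITION 2.2. A face $\Phi$ with span $J$ is a *Schur face* if, for each $y\in C$, the slice $(y+J)\cap C$ has a least element $\rho(y)$. We then call $\sigma(y)=y-\rho(y)\in\Phi$ the *Schur complement* of $y$. If all faces are Schur faces, $C$ is a *Schur cone*.

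For positive semidefinite matrices, $\sigma$ is the shorted operator of Kreĭn, studied by Anderson and Trapp [1].

Call $y_1,y_2\in C$ *linked* by $\Phi$ if $y_1-z,\ y_2-z\in\Phi$ for some $z\in C$. By compactness of order intervals, $\Phi$ is a Schur face if and only if any two points of $C$ which differ by an element of $J$ are linked.

LEMMA 2.3. (i) *Let $\Phi$ be a Schur face with span $J$. Every functional on $J$ which is nonnegative on $\Phi$ extends to a member of $C^*$, and an extreme functional of $\Phi$ extends to an extreme functional of $C$.*

(ii) *If $C\cap\ker\varphi$ is a Schur face for each extreme functional $\varphi$, then $C$ is a Schur cone.*

PROOF. (i) Let $\nu\ne0$ be nonnegative on $\Phi$ and let $y\in\operatorname{int}C$. The convex set $\rho(y)+\{j\in J:\nu(j)<0\}$ misses $C$, so some nonzero $\mu\in C^*$ is nonpositive on it. Hence $\mu(\rho(y))=0$ and $\mu|_J=t\nu$ with $t\ge0$. Since $\mu(y)>0$, we have $t>0$. If $\nu$ is extreme, one of the extreme summands of $\mu$ restricts to a positive multiple of $\nu$.

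(ii) The intersection of two Schur faces $\Phi_1,\Phi_2$ is a Schur face. Indeed, let $y_1,y_2\in C$ differ by an element of $\operatorname{span}(\Phi_1\cap\Phi_2)$. Choose $z\in C$ with $y_i-z\in\Phi_1$, and then $z'\in C$ with $y_i-z-z'\in\Phi_2$. The last two points also lie in the face $\Phi_1$.

As $C$ itself is a Schur face, any face $\Psi$ lies in a smallest Schur face $\Phi$. If $\Psi\ne\Phi$, some nonzero functional on $\operatorname{span}\Phi$ is nonnegative on $\Phi$ and zero on $\Psi$. Extending and decomposing it gives an extreme functional $\varphi$ which vanishes on $\Psi$ but not on $\Phi$. Then $\Phi\cap\ker\varphi$ contradicts the choice of $\Phi$. □

## 3. Necessary conditions on the ordering cone

We first isolate the property which a category theorem forces on the cone.

DEFINITION 3.1. The cone $C$ has *property* $(E_n)$ if the following holds. Let $P:\mathbb R^n\to Y$ be sublinear with $P\ge0$, let $\varphi$ be an extreme functional, and let $u,v\in\mathbb R^n$ with $\varphi P(v)=\varphi P(-v)=0$. Then some $A\in K(P)$ satisfies
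$$Av=0,\qquad \varphi(Au)=\varphi P(u).$$

Composition with a projection shows that $(E_n)$ implies $(E_k)$ for $k\le n$.

LEMMA 3.1. *If $\{f\in\mathcal L(P):D_cf(0)=P\}$ is dense in $\mathcal L(P)$ for every sublinear $P:\mathbb R^n\to Y$, then $C$ has property $(E_n)$.*

PROOF. Take $P,\varphi,u,v$ as in Definition 3.1. Since $0\in\mathcal L(P)$, there are $f_k\to0$ in $\mathcal L(P)$ with $D_cf_k(0)=P$. Each $\varphi f_k$ is constant in the direction $v$. Hence
$$g_k(x)=\int_0^1f_k(x+tv)\,dt$$
belongs to $\mathcal L(P)$ and satisfies $\varphi g_k=\varphi f_k$.

By Lemma 2.2, $(\varphi g_k)^\circ(0;u)=\varphi P(u)$. So there is $x_k$ in the unit ball at which $g_k$ has a derivative $A_k$ with $\varphi(A_ku)>\varphi P(u)-1/k$. Also $A_kv=f_k(x_k+v)-f_k(x_k)\to0$. Any cluster point of $(A_k)$ in $K(P)$ is as required. □

THEOREM 3.1. *A cone with property $(E_2)$ is a Schur cone.*

PROOF. By Lemma 2.3 it suffices to treat $\Phi=C\cap\ker\varphi$ with $\varphi$ extreme. We claim that if each of $y_+,y_-\in C$ is linked to their midpoint $y_0$, then they are linked to each other.

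Choose $z_\pm\in C$ with $y_\pm-z_\pm\in\Phi$ and $y_0-z_\pm\in\Phi$. Define
$$P(1,\pm1)=y_\pm,\qquad P(0,\pm1)=y_\pm-z_\pm,\qquad P(-1,0)=0,$$
and extend $P$ linearly over the five sectors between these rays. Then $P\ge0$. Convexity across the five rays amounts to the inequalities
$$\begin{aligned}
P(1,\pm1)+P(-1,0)-P(0,\pm1)&=z_\pm\ge0,\\
2P(0,\pm1)+P(1,\mp1)-P(1,\pm1)&=2(y_0-z_\pm)\ge0,\\
P(0,1)+P(0,-1)&\ge0.
\end{aligned}$$
Thus $P$ is sublinear. Property $(E_2)$, with $v=(0,1)$ and $u=(1,1)$, gives a map $A(s,t)=sz$ with $0\le z\le y_\pm$ and $\varphi(z)=\varphi(y_+)=\varphi(y_-)$. Hence $y_\pm-z\in\Phi$, which proves the claim.

Now let $y_1,y_2\in\operatorname{int}C$ differ by an element of $\operatorname{span}\Phi$. Choose $e$ in the relative interior of $\Phi$ so small that $y-e\in C$ for all $y$ on the segment joining them. Divide this segment into $2^k$ equal parts. For large $k$, consecutive division points $y,y'$ are linked, with $z=y-e$. Repeated use of the claim links $y_1$ to $y_2$.

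For arbitrary $y_1,y_2\in C$ in one slice, add a small interior vector to both and pass to the limit by compactness. □

THEOREM 3.2. *A cone with property $(E_3)$ is a direct sum of strictly convex cones.*

PROOF. We use induction on $\dim Y$, the one-dimensional case being trivial. By Theorem 3.1, $C$ is a Schur cone.

Every nonzero face has property $(E_3)$ in its own span. Indeed, its extreme functionals extend by Lemma 2.3, and if $P$ takes values in the face, then $-P(-x)\le Ax\le P(x)$ forces $Ax$ into its span. So all proper faces are direct sums of strictly convex cones. Assuming that $C$ is not strictly convex, it therefore suffices to split $C$ into two nonzero direct summands.

*Case 1: all proper faces are simplicial.* We begin with an observation. If two points $a,b$ of a face have greatest lower bound $0$ in its span, then they have greatest lower bound $0$ in $Y$. For if $x\le a,b$, linking $a-x$ and $b-x$ gives $z\ge0$ such that $x+z\le a,b$ and $x+z$ lies in that span. Hence $x\le0$. By Lemma 2.1, every extreme functional then vanishes at $a$ or at $b$.

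There is a two-dimensional face $\Phi$, generated by $c_1,c_2$ say. Choose an extreme functional $\varphi$ with $\varphi(c_1)>0$. By the observation, $\varphi(c_2)=0$.

Let $y\in C$ and put $z=\rho(y)$, formed with respect to $\Phi$. For $\varepsilon>0$, neither $z+c_1-\varepsilon c_2$ nor $z-\varepsilon c_1$ lies in $C$. The first fact places $z$ and $c_1$ in a common proper face, which is simplicial and has $c_1$ as a generator. The second shows that the coefficient of $c_1$ in $z$ is zero. Thus $\varphi(z)=0$ by the observation. Since $y\in z+\Phi$, we obtain $C=(C\cap\ker\varphi)\oplus\mathbb R_+c_1$.

*Case 2: some maximal proper face $\Phi$ is not simplicial.* By maximality, $\Phi=C\cap\ker\varphi$ for an extreme functional $\varphi$. Let $J,\rho,\sigma$ refer to $\Phi$. The face $\Phi$ has a strictly convex direct summand $\Psi$ of dimension at least three. Let $\pi:J\to\operatorname{span}\Psi$ be the projection along the other summands. For $a,b\in\rho(C)$ we shall prove that
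$$d:=\pi\sigma(a+b)=0.\tag{2}$$
Note that $d\in\Psi$ and $d\le a+b$.

Map $\operatorname{span}\Psi$ linearly onto $\mathbb R^3$ so that the image of $\Psi$ is a closed pointed cone. Choose $c_1,\dots,c_4\in\Psi$ whose images generate four distinct boundary rays. Pull back supporting functionals at these rays to obtain $\nu_1,\dots,\nu_4$, nonnegative on $\Psi$. By strict convexity, $\nu_k$ vanishes on $\Psi$ only along $\mathbb R_+c_k$, and $c_i+c_k$ lies in the relative interior of $\Psi$ for $i\ne k$.

The $\nu_k$ satisfy a nontrivial linear relation, in which both signs must occur. No coefficient can be the only one of its sign, as evaluation at the corresponding $c_k$ shows. After renumbering and rescaling the $\nu_k$ and $c_k$, we therefore have
$$\nu_1+\nu_2=\nu_3+\nu_4,\qquad c_i+c_k\ge2d\quad(i\ne k).\tag{3}$$

Put $g_k=c_k-d$. Let $G:\mathbb R^2\to J$ take the values $g_1,g_2,g_3,g_4$ at $(1,1),(1,-1),(-1,1),(-1,-1)$, respectively, and be linear on the four intervening sectors. It is sublinear because $g_1+g_4\ge0$ and $g_2+g_3\ge0$. Also $G(s,t)+|s|d\ge0$, as one checks at $(\pm1,\pm1)$ and $(0,\pm1)$ using (3).

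Define the sublinear map
$$P(x_1,x_2,t)=|x_1|a+|x_2|b+\tfrac12|x_1-x_2|\,d+G\big(\tfrac12(x_1+x_2),t\big).$$
We have $P\ge0$, because $a+b\ge d$ and
$$\min\{|x_1|,|x_2|\}+\tfrac12|x_1-x_2|\ge\tfrac12|x_1+x_2|.$$

Apply $(E_3)$ with $v=(0,0,1)$ and $u=(1,-1,0)$ to obtain $A$. With $e_1,e_2$ the first two unit vectors, $P(e_1)-Ae_1$ and $P(-e_2)+Ae_2$ lie in $C$, and $\varphi$ annihilates their sum. So both lie in $\Phi$. It follows that, for some $j\in J$, we have $A(1,1,t)=a-b-j$ for all $t$. Evaluating $A\le P$ at $(1,1,\pm1)$ and $(-1,-1,\pm1)$ gives
$$2b+g_k+j\in C\quad(k=1,2),\qquad 2a+g_k-j\in C\quad(k=3,4).$$
Since $2a$ and $2b$ are the least elements of their slices, the points $g_1+j,\ g_2+j,\ g_3-j,\ g_4-j$ lie in $\Phi$. Apply $\nu_k\pi$ to the $k$th point and add. By (3) the terms in $j$ cancel, leaving $-\sum_k\nu_k(d)\ge0$. This proves (2).

For $y,y'\in C$ we have $\sigma(y+y')=\sigma(y)+\sigma(y')+\sigma(\rho(y)+\rho(y'))$. By (2), the positively homogeneous map $\pi\sigma$ is additive on $C$. It extends to a linear projection $\Pi$ onto $\operatorname{span}\Psi$ with $0\le\Pi y\le y$ for $y\in C$. Hence $C=\Psi\oplus(C\cap\ker\Pi)$. □

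## 4. Sufficient conditions on the ordering cone

Subtracting one linear map from $P$ and from all members of $\mathcal L(P)$ does not change the problem. Up to the end of the proof of Theorem 4.2 we therefore assume that $0$ lies in the relative interior of $K(P)$. Then $-\kappa K(P)\subseteq K(P)$ for some $\kappa>0$, and (1) gives
$$0\le\kappa P(-w)\le P(w)\qquad(w\in X).\tag{4}$$

Let $\Phi(w)$ be the face containing $P(w)$ in its relative interior, and let $J(w)$ be its span. By (4), $\Phi(tw)=\Phi(w)$ for $t\ne0$. For $f\in\mathcal L(P)$ we have $0\le f(x+w)-f(x)+P(-w)\le P(w)+P(-w)$. Therefore
$$f(x+tw)-f(x)\in J(w)\qquad(x\in X,\ t\in\mathbb R).\tag{5}$$
This applies in particular to $P$ and to the members of $K(P)$.

DEFINITION 4.1. A direction $u$ is *attainable* if, for all $f\in\mathcal L(P)$ and $\varepsilon>0$, there are $g\in\mathcal L((1+\varepsilon)P)$, $x\in X$ and $t\in(0,\varepsilon)$ such that
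$$\sup\|g-f\|<\varepsilon,\qquad |x|<\varepsilon,\qquad g(x+tu)-g(x)=tP(u).$$

The next lemma is the usual category argument; compare [4].

LEMMA 4.1. *If the attainable directions are dense in $X$, then the maps with $D_cf(x)=P$ for all $x\in X$ form a residual subset of $\mathcal L(P)$.*

PROOF. Fix $x_0\in X$, an attainable $u$ and $k\in\mathbb N$. Consider the set of $f\in\mathcal L(P)$ for which
$$\|(f(x+tu)-f(x))/t-P(u)\|<1/k$$
for some $|x-x_0|<1/k$ and $0<t<1/k$. This set is open. It is dense, as one sees by translating and using the maps $g/(1+\varepsilon)$.

Intersect these sets over all $k$ and over countable dense sets of points $x_0$ and attainable directions $u$. A map in the intersection satisfies $(\varphi f)^\circ(x;u)=\varphi P(u)$ for all $x$, all $\varphi\in C^*$ and the chosen $u$. By continuity this holds for all $u$, and Lemma 2.2 applies. □

We join maps by a standard logarithmic cut-off. A related radial construction for norm constraints is [7, Lemma 3.1].

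LEMMA 4.2. *Let $V\subseteq X$ and $Y_0\subseteq Y$ be subspaces, and let $d_V$ be the distance to $V$. Suppose that, for some $r>0$,*
$$y\le P(w)\quad\text{whenever } y\in Y_0 \text{ and } \|y\|\le r\,d_V(w).\tag{6}$$
*Let $0<\alpha<\beta$ and $f,h\in\mathcal L(P)$. Assume that, on $\{d_V\le\beta\}$, the map $h-f$ takes values in $Y_0$ and $\|h-f\|\le M\max\{\alpha,d_V\}$. Put $\delta=M/(r\log(\beta/\alpha))$. Then some $g\in\mathcal L((1+\delta)P)$ agrees with $h$ on $\{d_V\le\alpha\}$ and satisfies $\sup\|g-f\|\le M\beta$.*

PROOF. Let $\theta(s)$ equal $1$ for $s\le\alpha$, equal $\log(\beta/s)/\log(\beta/\alpha)$ on $[\alpha,\beta]$, and vanish for $s\ge\beta$. Put $g=f+\theta(d_V)(h-f)$.

For almost every $x$, the vector $g'(x)w$ is a convex combination of $f'(x)w$ and $h'(x)w$, plus the term $[(\theta\circ d_V)'(x)w](h-f)(x)$. This term lies in $Y_0$. Since $d_V$ is a seminorm, its norm is at most $\delta r\,d_V(w)$. By (6), $g'(x)w\le(1+\delta)P(w)$. The other assertions are immediate. □

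THEOREM 4.1. *If $C$ is strictly convex, then every direction is attainable.*

PROOF. By (4), $\{w:P(w)=0\}$ is a subspace. All members of $\mathcal L(P)$ are constant along it, so on passing to the quotient we may assume that it is zero.

For a unit vector $c$ in the boundary of $C$, put $V_c=\{w:P(w)\in\mathbb R_+c\}$. As $\mathbb R_+c$ is a face, $V_c$ is a subspace by (4). Write $\Delta_wf(x)=f(x+w)-f(x)$. If $c\ne c'$, $w\in V_c$ and $w'\in V_{c'}$, then (5) yields
$$\Delta_w\Delta_{w'}f(x)\in\mathbb Rc\cap\mathbb Rc'=\{0\}\qquad(f\in\mathcal L(P)).\tag{7}$$

The sum of the spaces $V_c$ is direct. Indeed, suppose that $w_1+\dots+w_k=0$, with terms from distinct spaces. By (7), $\Delta_{w_1}P(0)=\Delta_{w_1}P(-w_1)$. So $P(w_1)+P(-w_1)=0$, and $w_1=0$. Let $V=V_{c_1}\oplus\dots\oplus V_{c_k}$ be the sum of all the nonzero spaces $V_c$.

We now form an extension from $V$ in the manner of McShane [10]. Fix $f\in\mathcal L(P)$. For $y=\sum y_i\in V$, relations (5) and (7) give
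$$f(y)+P(x-y)=f(0)+P(x)+\sum_i\psi_i(x,y_i)c_i,$$
where the real numbers $\psi_i(x,y_i)$ are defined by
$$\psi_i(x,y_i)c_i=f(y_i)-f(0)+P(x-y_i)-P(x).$$
Here $\psi_i(x,0)=0$ and $\psi_i(0,y_i)\ge0$. Thus $\psi_i(x,y_i)\ge-2L|x|$, where $L$ is a Lipschitz constant of $P$. For $\alpha\ge0$ define
$$h(x)=f(0)+P(x)+\sum_i\min\Big\{-\alpha,\ \inf_{y_i}\psi_i(x,y_i)\Big\}c_i.$$

Because the $y_i$ vary independently, $h(x)$ is a lower bound of the set
$$\Big\{f(y)+P(x-y)-\alpha\sum_{i:\,y_i=0}c_i\ :\ y\in V\Big\}$$
and belongs to its closure. Subadditivity of $P$ now gives $h\in\mathcal L(P)$. Moreover,
$$f(x)-\alpha\sum_i c_i\le h(x)\le f(x)+P(y-x)+P(x-y)\qquad(y\in V).$$
Hence $\|h-f\|\le M\max\{\alpha,d_V\}$, with $M$ independent of $\alpha$. If $\alpha>0$, then $h-P$ is constant on the neighbourhood $\{2L|x|\le\alpha\}$ of the origin.

It remains to check (6) with $Y_0=Y$. Let $Q$ be the map $h$ obtained from $f=0$ and $\alpha=0$. It is continuous, positively homogeneous and constant along $V$. Also $Q\le P$, and $\varphi Q(w)=\inf_{y\in V}\varphi P(w-y)$ for $\varphi\in C^*$.

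If $\varphi\ne0$, the zero set of $\varphi P$ is a subspace of $V$, so $\varphi P$ dominates a positive multiple of $d_V$. Thus $Q(w)\in\operatorname{int}C$ for $w\notin V$, and compactness of the unit sphere of $V^\perp$ gives (6).

Apply Lemma 4.2, choosing first $\beta$ and then $\alpha/\beta$ small. The resulting $g$ differs from $P$ by a constant near $0$, so $g(tu)-g(0)=tP(u)$ for small $t>0$. □

In the plane we use perturbations depending on one linear form, like the laminates in the theory of differential inclusions. Schur complements supply their amplitudes.

THEOREM 4.2. *If $n=1$, or if $n=2$ and $C$ is a Schur cone, then the attainable directions are dense.*

PROOF. Put $Y_0=\bigcap_{w\ne0}J(w)$. We first verify (6) with $V=\{0\}$. Fix a unit vector $w_0$. By (5), $P(w)-P(w-w_0)$ lies in $J(w_0)$. As $w\to w_0$ it tends to $P(w_0)$, a relative interior point of $\Phi(w_0)$. Since $P(w-w_0)\ge0$, the vector $P(w)$ dominates a fixed ball about $0$ in $J(w_0)$ for all $w$ near $w_0$. Compactness gives (6).

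Let $n=2$. Write $Y_0=\bigcap_{i=1}^kJ_i$, where $J_i=J(w_i)$ and no two of the nonzero vectors $w_i$ are parallel. Take $u\notin\bigcup_i\mathbb Rw_i$, and let $\xi_i$ be the linear form with $\xi_i(w_i)=0$ and $\xi_i(u)=1$.

Let $\rho_i$ be the least-element map of $\Phi(w_i)$. For $\psi\in\operatorname{int}C^*$, the sublevel sets of $\psi\rho_i$ are the closed sets $C\cap(\{z\in C:\psi(z)\le t\}+J_i)$. Hence $\rho_i$ is Borel measurable.

Fix $f\in\mathcal L(P)$, $\tau>0$ and an index $i$. The function $\gamma(s)=P(u)-\frac{d}{ds}f(su)$ is defined almost everywhere, bounded, and has values in $C$. Put
$$\tilde f(x)=f(x)+\int_0^{\xi_i(x)}\rho_i(\gamma(s))\,\mathbf 1_{(0,\tau)}(s)\,ds.$$
Then $\sup\|\tilde f-f\|$ is at most a multiple of $\tau$ independent of $f$.

For almost every $x$, put $A=f'(x)$ and $s=\xi_i(x)$. By (5), $f(x)\equiv f(\xi_i(x)u)$ modulo $J_i$. If $\xi_i(w)=1$, it follows that $P(w)-Aw$ lies in $(\gamma(s)+J_i)\cap C$. Therefore
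$$0\le\rho_i(\gamma(s))\le P(w)-Aw\qquad(\xi_i(w)=1).\tag{8}$$

The map $\tilde f$ has three properties.

(a) It belongs to $\mathcal L(P)$. For directions with $\xi_i(w)>0$ this follows from (8), and for the other directions the added derivative is nonpositive.

(b) On the strip $0<\xi_i<\tau$, the map $\tilde f-\xi_i(\cdot)P(u)$ is constant modulo $J_i$, because $\rho_i(\gamma)\equiv\gamma$.

(c) For $l\ne i$ we have $\tilde f\equiv f$ modulo $J_l$. Indeed, taking $w\in\mathbb Rw_l$ in (8) places $\rho_i(\gamma(s))$ in the face $\Phi(w_l)$.

Perform this operation successively for $i=1,\dots,k$, and call the result $f_1$. By (1), choose $A_0\in K(P)$ with $A_0u=P(u)$. Then $A_0x\equiv\xi_i(x)P(u)$ modulo $J_i$. By (b) and (c), $f_1-A_0$ is constant modulo $Y_0$ on the intersection of the strips, which is a neighbourhood of $x_0=\tau u/2$.

After translating $x_0$ to the origin, apply Lemma 4.2 to $f_1$ and $h(x)=f_1(x_0)+A_0(x-x_0)$. The resulting map has derivative $A_0$ near $x_0$. Choosing $\tau$, $\beta$ and $\alpha/\beta$ small shows that $u$ is attainable.

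If $n=1$, then $f-A_0$ is already constant modulo $Y_0$ by (5), and only the last step is needed. □

We can now state the main result.

THEOREM 4.3. *Let $C$ be a closed pointed convex cone with nonempty interior in a finite-dimensional space $Y$, and let $n\ge1$. The following are equivalent.*

(i) *For every sublinear $P:\mathbb R^n\to Y$, the maps whose Clarke epiderivative exists and equals $P$ at every point are residual in $\mathcal L(P)$.*

(ii) *For every such $P$, the maps with $D_cf(0)=P$ are dense in $\mathcal L(P)$.*

(iii) *The cone $C$ has property $(E_n)$.*

(iv) *Either $n=1$; or $n=2$ and $C$ is a Schur cone; or $n\ge3$ and $C$ is a direct sum of strictly convex cones.*

PROOF. Baire's theorem gives (i)⇒(ii), Lemma 3.1 gives (ii)⇒(iii), and Theorems 3.1 and 3.2 give (iii)⇒(iv).

For $n\le2$, (iv)⇒(i) follows from Theorem 4.2 and Lemma 4.1. If $C$ is a direct sum of strictly convex cones, then $\mathcal L(P)$ is the product of the spaces $\mathcal L(P_i)$ of the components of $P$. The extreme functionals of $C$ are those of the summands. Theorem 4.1 and Lemma 4.1 give a residual set in each factor, and by Lemma 2.2 their product proves (i). □

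EXAMPLE 4.1. The three alternatives in (iv) describe different classes of cones.

(a) Half-lines and second-order cones are strictly convex. Their finite products satisfy (i) for every $n$.

(b) Let $C$ be the cone of real positive semidefinite matrices of order at least three. Up to congruence, a face consists of the members supported in an upper left block. The slice through $\begin{pmatrix}R&S\\S^T&W\end{pmatrix}$ has a least element, obtained by replacing $R$ with $SW^\dagger S^T$, where $W^\dagger$ is the pseudoinverse. So $C$ is a Schur cone.

Any two of its extreme rays lie in a proper face isomorphic to a three-dimensional second-order cone. Hence $C$ is neither strictly convex nor a nontrivial direct sum. Thus (i) holds exactly for $n\le2$.

(c) Suppose that $C$ is a polyhedral Schur cone and $\Phi$ is a facet. The slices parallel to $\Phi$, other than $\Phi$ itself, are multiples of one another. So $C=\Phi\oplus\mathbb R_+\rho(y)$ for any $y\in\operatorname{int}C$. Since $\Phi$ is again a Schur cone, induction shows that $C$ is simplicial. For every other polyhedral cone, (i) holds only for $n=1$.

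Failure of (ii) excludes the epiderivative $P$ at the origin for a nonempty open set of maps. The next example shows that the obstruction can rule out all locally Lipschitz realizations on open sets.

EXAMPLE 4.2. Let
$$Y=\{y\in\mathbb R^6:y_1+y_2=y_3+y_4=y_5+y_6\},\qquad C=Y\cap\mathbb R^6_+.$$
This is the four-dimensional cone over a cube, and the six coordinates are its extreme functionals. On $\mathbb R^2$ put
$$p=\max\{0,s,2s-3t\},\quad q=\max\{0,s,2s+3t\},\quad m=\max\{0,3s,2s+3|t|\}.$$
With $s^+=\max\{s,0\}$ we have $p+q=s^++m$. Hence
$$P(s,t)=(s^+,\ m+t^+,\ p,\ q+t^+,\ t^+,\ p+q)$$
is a sublinear map into $Y$. *No locally Lipschitz $f$ satisfies $D_cf(x)=P$ at all points of a nonempty open set.*

Suppose that $f$ does so on an open square. At a point of differentiability write $\nabla f_i=(a_i,b_i)$. Lemma 2.2 gives $f'\le P$, so $b_1=a_5=0$ and $a_2\le3$. Testing the third component at $(3,1)$ and $(-3,-2)$, and the fourth at $(3,-1)$ and $(-3,2)$, gives
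$$3a_3+b_3\le3,\quad 3a_3+2b_3\ge0,\quad 3a_4-b_4\le3,\quad 3a_4-2b_4\ge-2.$$
Put $g=f_4-f_3$. Since $a_1+a_2=a_3+a_4=a_6$, we obtain
$$\partial_tg\ge3a_6-6,\qquad 3a_1\ge2\,\partial_tg-11.\tag{9}$$

As $f_6^\circ(x;(1,0))=4$, the first inequality yields a point $(s_0,t_0)$ of the square at which $\partial_tg>23/4$. Fix a small $\tau>0$ such that
$$g(s,t_0+\tau)-g(s,t_0)>23\tau/4$$
for $s=s_0$. By continuity this holds for all $s$ near $s_0$.

The function $f_1$ depends only on $s$. Integrating the second inequality of (9) over $[t_0,t_0+\tau]$ therefore gives $f_1'(s)\ge1/6$ for almost all $s$ near $s_0$. Hence $f_1^\circ((s_0,t_0);(-1,0))\le-1/6$. Lemma 2.2 requires this number to be $0$, a contradiction.

REMARK 4.1. For any cone $C$ as in Section 2, every sublinear $P$ is the Clarke epiderivative of a *set-valued* map at all points of its graph. To see this, take $e\in\operatorname{int}C$ and write $X\times Y=H\oplus\mathbb R(0,e)$. In these coordinates $\operatorname{epi}P$ is the epigraph of a real sublinear function $k$ on $H$. The scalar case of Theorem 4.3 provides $\omega\in\mathcal L(k)$ with $D_c\omega\equiv k$.

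Let $F$ be the set-valued map whose graph is the graph of $\omega$. Since $(0,e)\in\{0\}\times C\subseteq\operatorname{epi}k$, we have $\operatorname{epi}F=\operatorname{epi}\omega$. Thus $D_cF(x,y)=P$ whenever $y\in F(x)$.

REMARK 4.2. Theorem 4.3 classifies the cones for which single-valued realizations are always typical. It does not classify the cones for which at least one always exists. Example 4.2 shows that this weaker property can also fail.
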